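\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{rem*}{Remark}
\numberwithin{equation}{section}

\newcommand{\id}{\mathbf{1}}
\newcommand{\spc}{\mathrm{sp}}
\newcommand{\lmax}{\lambda_{\rm max}}
\newcommand{\lmin}{\lambda_{\rm min}}
\newcommand{\smax}{\mathrm{s}_{\rm max}}
\newcommand{\smin}{\mathrm{s}_{\rm min}}

\begin{document}

\title[Extreme singular values of tensor models]
{Extreme singular values of tensor models:\\
algebraic formulas and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral edges of a linear combination of free semicircular variables
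with matrix coefficients are given by finite-dimensional variational
formulas. We ask whether this remains so when some pairs of variables
commute, as happens for limits of GUE matrices that act on different
factors of a tensor product. We show that the extreme eigenvalues and
singular values are semialgebraic functions of the coefficients in every
dimension if and only if the variables consist of a free family and
central variables. If the commutation graph has an induced path or cycle
on four vertices, we prove that no algorithm can decide whether the
smallest singular value is positive, even for one fixed model whose mean
depends on two rational parameters. We also prove that it is undecidable
whether an element of $\mathbb{Z}[F_2\times F_2]$ is invertible in the
regular representation.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Fix nonempty sets $K_1,\ldots,K_n\subseteq[L]$. Let $G_1^N,\ldots,G_n^N$
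be independent normalized GUE matrices, where $G_i^N$ acts on the factors
of $(\mathbb{C}^N)^{\otimes L}$ indexed by $K_i$ and is extended by the
identity on the other factors. A \emph{tensor GUE model} is a random
matrix
$$
	X^N=a_0\otimes\id+\sum_{i=1}^n a_i\otimes G_i^N
$$
with $a_0,\ldots,a_n\in\mathbb{C}^{d\times d}$. Its commutation graph
$\Gamma$ has vertex set $[n]$, and $i\sim j$ when
$K_i\cap K_j=\varnothing$. The limiting object is the operator
\begin{equation}
\label{eq:x}
	x=a_0\otimes\id+\sum_{i=1}^n a_i\otimes s_i,
\end{equation}
where $s_1,\ldots,s_n$ is a $\Gamma$-independent semicircular family
(see \S\ref{sec:fock}). In such a family, adjacent variables commute and
are independent, while nonadjacent variables are free. By a theorem of
Chen, Garza-Vargas and van Handel \cite{CGV24}, which extends that of
Belinschi and Capitaine \cite{BC22}, the norm of every polynomial in the
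$G_i^N$ with matrix coefficients converges in probability to the norm of
the same polynomial in the $s_i$. The extreme singular values of $X^N$
therefore converge to $\smax(x)=\|x\|$ and
$\smin(x)=\inf\spc((xx^*)^{1/2})$. In the self-adjoint case, its extreme
eigenvalues converge to the endpoints $\lmax(x)$ and $\lmin(x)$ of
$\spc(x)$.

One would like to know what these limits are. When $\Gamma$ has no edges,
the basic answer is due to Lehner \cite{Leh99}.

\begin{thm}[Lehner]
\label{thm:lehner}
If $s_1,\ldots,s_n$ are free and $a_0,\ldots,a_n$ are self-adjoint, then
$$
	\lmax(x)=\inf_{z>0}\,
	\lmax\Bigg(a_0+z^{-1}+\sum_{i=1}^n a_iza_i\Bigg),
$$
the infimum being over positive definite $d\times d$ matrices.
\end{thm}

Parmaks\i z and van Handel \cite{PvH25} found formulas of the same kind
for $\smax(x)$ and $\smin(x)$ when the family is free and $a_0=0$.
Montanari and Saeed \cite{MS26} treated block Wishart matrices, and
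Kunisky \cite{Kun26} rewrote Lehner's formulas as semidefinite programs.
For general $\Gamma$, a variational upper bound with an error term
depending on the clique number appears in \cite[\S4.2]{BKNPW26}.

In this paper we determine the graphs for which an exact formula of
Lehner's type can exist. We also show that, as soon as $\Gamma$ contains
one of two graphs on four vertices, the obstruction is much stronger than
the absence of a formula: deciding whether $\smin(x)$ vanishes is as hard
as the halting problem.

\subsection{Main result}

Write $P_4$ and $C_4$ for the path and the cycle on four vertices. The
graph $C_4$ describes $s_1\otimes\id$, $s_2\otimes\id$, $\id\otimes s_1$,
$\id\otimes s_2$ with $s_1,s_2$ free. The graph $P_4$ describes the
nearest neighbor chain $K_i=\{i,i+1\}$ on five sites.

\begin{thm}
\label{thm:main}
Suppose that $\Gamma$ has an induced subgraph $P_4$ or $C_4$. There exist
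$d\in\mathbb{N}$ and
$b_0,b_1,b_2,a_1,\ldots,a_n\in\mathbb{Q}^{d\times d}$ such that, for
$$
	x(t,r)=(b_0+tb_1+rb_2)\otimes\id+\sum_{i=1}^n a_i\otimes s_i,
$$
no algorithm decides from $t,r\in\mathbb{Q}\cap[0,1]$ whether
$\smin(x(t,r))>0$.
\end{thm}

The dimension and the random part of the model are fixed here, and only
the mean varies.

\begin{cor}
For a tensor GUE model with the graph and coefficients of
Theorem~\ref{thm:main}, no algorithm decides from $t,r$ whether
$\smin(X^N)\to0$ in probability.
\end{cor}

\begin{proof}
By \cite{CGV24}, $\smin(X^N)\to\smin(x(t,r))$ in probability.
\end{proof}

The same phenomenon occurs for Haar unitaries, and there we can do without
matrix coefficients. Let $F_2$ be the free group of rank two. We let
elements of a group ring act on $\ell^2$ of the group by left convolution.

\begin{thm}
\label{thm:group}
No algorithm decides whether a given $y\in\mathbb{Z}[F_2\times F_2]$ has a
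bounded inverse on $\ell^2(F_2\times F_2)$. No algorithm decides, given a
self-adjoint $a\in\mathbb{Z}[F_2\times F_2]$ and an integer $c$, whether
$\|a\|<c$.
\end{thm}

Both statements pass to every finitely generated group that contains
$F_2\times F_2$, such as $\mathrm{SL}_4(\mathbb{Z})$.

Theorem~\ref{thm:main} concerns the strict inequality $xx^*>0$. With one
more commuting variable, nonstrict inequalities are undecidable as well.

\begin{thm}
\label{thm:pos}
Suppose that $\Gamma$ has an induced $P_4$ or $C_4$, and a fifth vertex
adjacent to these four. Then no algorithm decides whether a self-adjoint
polynomial in $s_1,\ldots,s_n$ with rational matrix coefficients is
positive semidefinite.
\end{thm}

Algorithmic questions about norms in group rings were studied by Fritz,
Netzer and Thom \cite{FNT14}. Two earlier undecidability theorems are
close to ours. Grabowski \cite{Gra15} proved that triviality of the
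$\ell^2$-kernel is undecidable over a product of lamplighter groups. His
construction uses projections that come from torsion, which are absent for
$F_2\times F_2$. Mehta, Slofstra and Zhao \cite{MSZ23} proved that
positivity in \emph{all} representations of a tensor product of free
algebras is undecidable. There the representation can be chosen to encode
a computation, whereas ours is fixed in advance. Our setting also differs
from that of the spectral gap theorem of \cite{CPW15}, in which the number
of sites tends to infinity. Finally, Garrabrant and Pak \cite{GP17} used
two-stack automata to show that moment sequences in a product of free
groups need not be $P$-recursive. The main point of our proofs is to
transfer such complexity from traces to the spectrum.

\subsection{Algebraic formulas and the largest eigenvalue}

A function is \emph{semialgebraic} if its graph is a finite Boolean
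combination of sets defined by real polynomial inequalities. This class is
closed under matrix algebra, extreme eigenvalues of matrices, limits, and
infima and suprema over semialgebraic sets \cite{BCR98}. In particular,
every formula in the style of Theorem~\ref{thm:lehner} defines a
semialgebraic function of the real and imaginary parts of the
coefficients.

Call $\Gamma$ \emph{essentially free} if no edges remain after one deletes
the vertices that are adjacent to all others. The variables then consist
of a free family together with central variables.

\begin{thm}
\label{thm:class}
If $\Gamma$ is essentially free, then for every $d$ the quantities
$\smax(x)$, $\smin(x)$ and, for self-adjoint coefficients, $\lmax(x)$ are
semialgebraic functions of $a_0,\ldots,a_n$. For rational coefficients,
there is an algorithm that compares them exactly with each other and with
rational numbers.

If $\Gamma$ is not essentially free, none of these three functions is
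semialgebraic for $d=2$.
\end{thm}

The first part follows readily from Lehner's work, so the content of the
theorem is that his formula has no further extension of this kind. On two
sites, the largest eigenvalue is also hard to compute.

\begin{thm}
\label{thm:upper}
Let $s_1,s_2,s_3$ be free semicircular variables, and consider
$$
	x=a_0\otimes\id\otimes\id
	+\sum_{i=1}^3 a_i\otimes s_i\otimes\id
	+\sum_{i=1}^3 a_{3+i}\otimes\id\otimes s_i.
$$
The input consists of rational symmetric matrices $a_0,\ldots,a_6$ of any
size.
\begin{enumerate}
\item[(a)] No algorithm decides whether $\lmax(x)=\lmax(-x)$.
\item[(b)] Computing $\lmax(x)$ to within $2^{-k}$, with $k$ given in
unary, is $\#\mathrm{P}$-hard under polynomial time Turing reductions.
\end{enumerate}
\end{thm}

\begin{rem*}
For rational coefficients, the extreme eigenvalues and singular values of
\eqref{eq:x} can always be approximated to any prescribed accuracy; see
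\S\ref{sec:fock}. Theorem~\ref{thm:main} thus implies that the nonzero
values of $\smin(x(t,r))$ admit no computable positive lower bound. We do
not settle decidability for graphs that are not essentially free and
contain no induced $P_4$ or $C_4$. Nor do we know whether $\lmax(x)\le0$
is decidable for self-adjoint operators of the linear form \eqref{eq:x}.
\end{rem*}

\subsection{Organization of this paper}

Background material is collected in \S\ref{sec:prelim}. In
\S\ref{sec:upper} we recover traces from the upper edge, and prove
Theorems~\ref{thm:class} and~\ref{thm:upper}. In \S\ref{sec:lower} we
realize an $L^2$-norm as an exact threshold for invertibility, and prove
Theorems~\ref{thm:main} and~\ref{thm:pos}. Theorem~\ref{thm:group} is
proved in \S\ref{sec:group}. These three sections can be read
independently.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The Fock space of a graph}
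\label{sec:fock}

Let $M_\Gamma$ be the monoid generated by the letters $1,\ldots,n$ with
relations $ij=ji$ for $i\sim j$. It is cancellative. We say that $w$
\emph{begins with} $i$ if $w=iw'$ for some $w'$. This happens exactly when
$i$ occurs in $w$ and, in any word representing $w$, all letters before
the first $i$ are adjacent to $i$.

On $\ell^2(M_\Gamma)$ define
$$
	l_ie_w=e_{iw},\qquad s_i=l_i+l_i^*,\qquad
	\tau(f)=\langle\Omega,f\Omega\rangle,\qquad\|f\|_2=\|f\Omega\|,
$$
where $\Omega$ is the basis vector of the empty word. The $l_i$ are
isometries, and for $i\ne j$
\begin{equation}
\label{eq:rel}
	l_i^*l_j=l_jl_i^*\quad\text{if }i\sim j,\qquad\quad
	l_i^*l_j=0\quad\text{if }i\not\sim j.
\end{equation}
This is the usual realization of a $\Gamma$-independent semicircular
family, and $\tau$ is a faithful trace on $C^*(s_1,\ldots,s_n)$; see
\cite{SW16,CF17,CGV24}.

We use three standard consequences. First, the norm of a polynomial in a
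subfamily depends only on the induced subgraph. Second, a square matrix
$x$ over this algebra is invertible if and only if $\smin(x)>0$. Third, if
the vertices split into two sets with all edges between them present, then
the algebra is the spatial tensor product of the two subalgebras.

We will need an inequality of the type introduced by Haagerup
\cite{Haa79}. We include the adaptation of the classical argument.

\begin{lem}
\label{lem:haag}
If $f$ is a polynomial in $s_1,\ldots,s_n$ of degree at most $D$, then
$$
	\|f\|\le(D+1)^{2n}\|f\|_2.
$$
\end{lem}

\begin{proof}
For $u=i_1\cdots i_k$, put $l_u=l_{i_1}\cdots l_{i_k}$ and
$\check l_u=l_{i_1}^*\cdots l_{i_k}^*$. Define
$$
	W_w=\sum_{uv=w}l_u\check l_v.
$$
By \eqref{eq:rel}, $l_i^*l_u$ equals $l_{u'}$ if $u=iu'$, equals
$l_ul_i^*$ if all letters of $u$ are adjacent to $i$, and vanishes
otherwise. On the other hand, the factorizations of $iw$ are the pairs
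$(iu,v)$ with $uv=w$, and the pairs $(u,iv)$ with $uv=w$ and all letters
of $u$ adjacent to $i$. Hence
$$
	s_iW_w=W_{iw}+W_{w'},
$$
where the last term is present only if $w=iw'$. By induction, we can write
$f=\sum_{|w|\le D}f_wW_w$. As $W_w\Omega=e_w$, we have
$\|f\|_2^2=\sum_w|f_w|^2$.

For $\alpha,\beta\in\{0,\ldots,D\}^n$, let $f_{\alpha\beta}$ be the sum of
$f_{uv}l_u\check l_v$ over those $u$ and $v$ whose letter counts are
$\alpha$ and $\beta$. An element of $M_\Gamma$ has at most one prefix with
letter counts $\alpha$, since that prefix must consist of the first
$\alpha_i$ occurrences of each letter $i$. Therefore the isometries $l_u$
in this sum have orthogonal ranges, so do the isometries $\check l_v^*$,
and $(u,v)\mapsto uv$ is injective. It follows that
$$
	\|f_{\alpha\beta}\|=\|(f_{uv})_{u,v}\|
	\le\Big(\sum_{u,v}|f_{uv}|^2\Big)^{1/2}\le\|f\|_2.
$$
Now sum over $\alpha,\beta$.
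\end{proof}

Let $y$ be a self-adjoint $d\times d$ matrix of polynomials of degree at
most $D$ with rational coefficients, and put
$m_p=\max_{ij}\|(y^p)_{ij}\|_2$. The lemma gives
$$
	m_p\le\|y\|^p\le d(pD+1)^{2n}m_p.
$$
So $\|y\|$ can be computed to any accuracy. Taking $y=xx^*$, $y=c-xx^*$ or
$y=c\pm x$ for large $c$ justifies the remark in the introduction.

\subsection{Linearization}

The following construction is standard; see \cite{HMS18}.

\begin{lem}
\label{lem:lin}
Let $y(t,r)$ be an expression built from rational constants, real
parameters $t,r$, and $s_1,\ldots,s_n$ by sums, products and inverses.
Suppose that all its inverses exist for $t,r\in[0,1]$. Then there is a
family $x(t,r)$ of the form in Theorem~\ref{thm:main} such that, for
$t,r\in[0,1]$, $x(t,r)$ is invertible if and only if $y(t,r)$ is. In that
case
$$
	\|x(t,r)^{-1}\|\le C\,(1+\|y(t,r)^{-1}\|),
$$
with $C$ independent of $t,r$.
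\end{lem}

\begin{proof}
We first write $y=u^*L^{-1}v$, where $u,v$ are rational vectors and $L$ is
a square matrix that is affine in $t,r,s_1,\ldots,s_n$, has rational
coefficients, and is invertible for $t,r\in[0,1]$. This is done by
induction on the expression. For an affine expression $f$, a sum, a
product and an inverse, use respectively
$$
	\begin{bmatrix}1&-f\\0&1\end{bmatrix},\qquad
	\begin{bmatrix}L_1&0\\0&L_2\end{bmatrix},\qquad
	\begin{bmatrix}L_1&-v_1u_2^*\\0&L_2\end{bmatrix},\qquad
	\begin{bmatrix}L&v\\u^*&0\end{bmatrix}.
$$
By the Schur complement formula, the last matrix is invertible exactly
when $u^*L^{-1}v$ is, and the lower right entry of its inverse is
$-(u^*L^{-1}v)^{-1}$.

Now let $x$ be the last matrix, formed from the representation of $y$
itself. The norm bound follows from the block inversion formula, since
$L^{-1}$ is continuous on $[0,1]^2$.
\end{proof}

\subsection{Lehner's formula on the free Fock space}

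Suppose that $\Gamma$ has no edges, and let $p_\Omega$ be the projection
on $\mathbb{C}\Omega$. For matrices $a_0,b,a_1,\ldots,a_n$ with $a_0,b$
self-adjoint, \cite[Theorem~1.8]{Leh99}, in the form
\cite[Theorem~2.3]{PvH25}, states that
\begin{multline}
\label{eq:lehnerfock}
	\lmax\Bigg(a_0\otimes\id+b\otimes p_\Omega+
	\sum_{i=1}^n(a_i\otimes l_i+a_i^*\otimes l_i^*)\Bigg)\\
	=\inf_{z>0,\ z^{-1}>b}
	\lmax\Bigg(a_0+z^{-1}+\sum_{i=1}^na_i^*za_i\Bigg).
\end{multline}

\section{The upper edge}
\label{sec:upper}

\subsection{Recovering a trace from an edge}

Throughout this subsection, $K$ consists of one vertex or of two adjacent
vertices. We let $B$ be a set of vertices outside $K$, each of which is
nonadjacent to some vertex of $K$. Put
$$
	h=\sum_{i\in K}(2-s_i)=\sum_{i\in K}(\id-l_i)^*(\id-l_i).
$$
The variables $s_i$, $i\in K$, are independent, so $\lmin(h)=0$. The next
lemma says that vectors near the bottom of the spectrum of $h$ induce
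nearly the trace on the variables in $B$.

\begin{lem}
\label{lem:pin}
Every self-adjoint $f\in C^*(s_j:j\in B)$ satisfies
$$
	\tau(f)\le\lmax(f-h)\le\tau(f)+2\|f\|^2.
$$
\end{lem}

\begin{proof}
Consider the isometry $V=\prod_{i\in K}l_i$. By \eqref{eq:rel},
$l_j^*V=0$ for $j\in B$. Thus $V^*l_u\check l_vV=0$ for words $u,v$ in the
letters of $B$, unless both are empty. Since $f$ is a limit of linear
combinations of such $l_u\check l_v$, we get $V^*fV=\tau(f)\id$.

For a unit vector $\xi$, we have
$$
	\|\xi-V\xi\|\le\sum_{i\in K}\|\xi-l_i\xi\|
	\le(2\langle\xi,h\xi\rangle)^{1/2}.
$$
Consequently
$$
	|\langle\xi,f\xi\rangle-\tau(f)|
	\le2\|f\|(2\langle\xi,h\xi\rangle)^{1/2}
	\le\langle\xi,h\xi\rangle+2\|f\|^2.
$$
This gives the upper bound. For the lower bound, use the first inequality
along a sequence with $\langle\xi,h\xi\rangle\to0$.
\end{proof}

A Schur complement allows us to apply this to a resolvent without leaving
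the class of linear operators \eqref{eq:x}.

\begin{prop}
\label{prop:trace}
Let $b$ be a self-adjoint operator of the form \eqref{eq:x} that involves
only the variables in $B$. For $\lambda\ge\|b\|+1$ and $v\in\mathbb{C}^d$,
define
$$
	G(\lambda)=(\mathrm{id}\otimes\tau)[(\lambda-b)^{-1}],\qquad
	x=\begin{bmatrix}-h&v^*\\v&b-\lambda\end{bmatrix}.
$$
Then $|\lmax(x)-v^*G(\lambda)v|\le2\|v\|^4$.
\end{prop}

\begin{proof}
For $\theta\ge0$, put $f_\theta=v^*(\lambda+\theta-b)^{-1}v$. Then
$$
	0\le f_\theta\le f_0\le\|v\|^2,\qquad
	\|f_0-f_\theta\|\le\theta\|v\|^2,\qquad
	\tau(f_0)=v^*G(\lambda)v.
$$
Taking a Schur complement shows that $x\le\theta$ if and only if
$\lmax(f_\theta-h)\le\theta$. By Lemma~\ref{lem:pin}, this holds for
$\theta=\tau(f_0)+2\|v\|^4$.

Conversely, let $\theta=\lmax(x)$. It is nonnegative because
$\lmax(-h)=0$. Lemma~\ref{lem:pin} gives
$\theta\ge\tau(f_\theta)\ge\tau(f_0)-\theta\|v\|^2$. Hence
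$$
	\theta\ge\frac{\tau(f_0)}{1+\|v\|^2}\ge\tau(f_0)-\|v\|^4.
	\qedhere
$$
\end{proof}

\subsection{The classification}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Suppose first that $\Gamma$ has no edges. Theorem~\ref{thm:lehner}
expresses $\lmax(x)$ by a first order formula over the real field. Applied
to the self-adjoint dilation
$\left[\begin{smallmatrix}0&x^*\\x&0\end{smallmatrix}\right]$, it does the
same for $\smax(x)$.

For $\smin(x)$, we use the linearization of \cite[\S5.2]{Leh99} and
\cite[\S4]{PvH25}. Let $L$ be the row
$(\id,p_\Omega,l_1^*,l_1,\ldots,l_n^*,l_n)$, tensored with the $d\times d$
identity, and let $A$ be the column with blocks
$a_0,0,a_1,a_1,\ldots,a_n,a_n$. Then $x=LA$ and $LL^*=(n+2)\id$. Whenever
$c\in\mathbb{R}$ and a square matrix $R$ satisfy $RR^*=c-AA^*$, we have
$$
	\smin(x)^2=(n+2)c-\|LR\|^2.
$$
The dilation of $LR$ is covered by \eqref{eq:lehnerfock}, which gives a
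first order formula for $\smin(x)$.

If there are also $k$ central variables, then $x$ is a continuous function
on $[-2,2]^k$ whose values are free operators. We need only add a maximum
or minimum over this cube. All these formulas have rational coefficients
and can be written down given $d$. The first part of the theorem now
follows from effective quantifier elimination over the reals
(Tarski--Seidenberg).

For the second part, we claim that a graph that is not essentially free
has an induced $C_4$, or an induced subgraph consisting of an edge and an
isolated vertex. Indeed, if the latter is absent, then being equal or
nonadjacent is an equivalence relation. If $C_4$ is also absent, at most
one class has more than one element, and $\Gamma$ is essentially free.

In either case we find an edge $B=\{1,2\}$ and a set $K$ as above: $K$ is
the opposite edge or the isolated vertex. Apply
Proposition~\ref{prop:trace} with $b=s_1+s_2$. For $\lambda\ge5$, we
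obtain
$$
	G(\lambda)=\tau[(\lambda-s_1-s_2)^{-1}]
	=\lim_{\delta\downarrow0}\frac{1}{\delta^2}\,
	\lmax\begin{bmatrix}-h&\delta\\\delta&s_1+s_2-\lambda\end{bmatrix}.
$$
If $\lmax$ were semialgebraic for $d=2$, then $G$ would be semialgebraic
on $[5,\infty)$. By analytic continuation, $G$ and therefore $G''$ would
be algebraic on $(4,\infty)$.

However, $s_1$ and $s_2$ are independent. The density of $s_1+s_2$ at
$4-u$ is thus of order $\int_0^u\sqrt{v(u-v)}\,dv\asymp u^2$ as
$u\downarrow0$. It follows that
$$
	G''(\lambda)\asymp\log\frac{1}{\lambda-4}
	\qquad\text{as }\lambda\downarrow4.
$$
This is incompatible with a Puiseux expansion at $4$, so $\lmax$ is not
semialgebraic. Finally, for self-adjoint $x$ and
$c=\|a_0\|+2\sum_{i\ge1}\|a_i\|$, we have
$\lmax(x)=\smax(c+x)-c=c-\smin(c-x)$. Hence $\smax$ and $\smin$ are not
semialgebraic either.
\end{proof}

\subsection{Hardness}

In this subsection $\Gamma$ is the graph of Theorem~\ref{thm:upper}. Part
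(a) combines Mihailova's subgroup \cite{Mih58} with a central involution
obtained from an HNN extension, as in \cite{Slo20}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Fix a torsion-free finitely presented group $G=\langle S\mid R\rangle$
with unsolvable word problem \cite{CM99}. Let $\mathbf{F}$ be the free
group on $S\cup\{y\}$. Embed $\mathbf{F}$ in the subgroup of words of even
length of $W=\mathbb{Z}_2*\mathbb{Z}_2*\mathbb{Z}_2$, which is free of
rank two. Given a nonempty reduced word $w$ over $S$, consider the
following elements of $W\times W$:
\begin{equation}
\label{eq:gens}
	(g,g)\ \ (g\in S\cup\{y\}),\qquad
	(\varrho,1)\ \ (\varrho\in R),\qquad
	\pi=(ywy^{-1}w^{-1},1).
\end{equation}

We claim that $w=1$ in $G$ if and only if the identity is a product of
these elements and their inverses with an odd number of factors
$\pi^{\pm1}$. If $w=1$ in $G$, then $ywy^{-1}w^{-1}$ lies in the normal
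closure of $R$ in $\mathbf{F}$. So $\pi$ is a product of the other
elements and their inverses, as required.

If $w\ne1$, then $w$ has infinite order. Let $\langle J\rangle$ have order
two, and form the HNN extension $\tilde G$ of $G\times\langle J\rangle$
with relations $ywy^{-1}=wJ$ and $yJy^{-1}=J$. The element $J$ is central
and nontrivial in $\tilde G$. A product of the elements \eqref{eq:gens}
and their inverses with $k$ factors $\pi^{\pm1}$ has an image of the form
$(gJ^k,g)$ in $\tilde G\times\tilde G$. If the product is trivial, $k$ is
even. This proves the claim.

Now build a finite graph from cycles joined at one base vertex, with one
cycle for each element of \eqref{eq:gens}. Label the edges of each cycle
by the six generating involutions of $W\times W$, so that it spells the
corresponding element. Insert one unlabeled edge in the cycle for $\pi$,
which becomes the only cycle of odd length. By the claim, this graph has
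an odd closed walk whose label is trivial in $W\times W$ if and only if
$w=1$ in $G$.

Let $a_0$ be the adjacency matrix of the unlabeled edge, and $a_i$ that of
the edges labeled $i$. Then $x$ is the adjacency operator of a graph
$\mathcal{X}$ on $[d]\times M_\Gamma$. A step along an edge labeled $i$
either adds or removes an initial letter $i$. Thus closed walks in
$\mathcal{X}$ project to closed walks with trivial label. If $w\ne1$, then
$\mathcal{X}$ is bipartite, so $x$ is unitarily equivalent to $-x$.

Suppose instead that $w=1$. By traveling to the base vertex and inserting
backtracking steps, we find one odd $k$ such that every vertex $p$ of the
finite graph has a closed walk of length $k$ with trivial label. This walk
lifts to a closed walk at any $(p,u)$: in each of the two factors, keep in
front of $u$ the reversed reduced form of the label read so far. Thus the
matrix of $x^k-\id$ has nonnegative entries, and therefore
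$-\lmin(x^k-\id)\le\lmax(x^k-\id)$. As $k$ is odd, this reads
$$
	\lmax(-x)^k\le\lmax(x)^k-2.
$$
We conclude that $\lmax(x)=\lmax(-x)$ if and only if $w\ne1$ in $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Consider a formula in conjunctive normal form with $\nu$ variables and $m$
clauses, and let $Z$ be its number of satisfying assignments. Put
$\chi_0=s_1s_2$ and $\chi_1=(s_1^2-1)s_2$. For a binary word $w$, let
$\chi_w$ be the corresponding product. Then $\chi_w\Omega$ is the basis
vector obtained from $w$ by the substitution $0\mapsto12$, $1\mapsto112$.
So the $\chi_w$ are orthonormal.

Let $E=\sum_w\chi_w\otimes\chi_w$ and $F=\sum_w\chi_w$, with sums over
$\{0,1\}^\nu$. Let $E_j$ be the part of $E$ in which $w$ satisfies clause
$j$. The assignments that violate a clause form a subcube, so all these
polynomials have arithmetic formulas of size $O(\nu)$. Define
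$$
	S=E_1\cdots E_m,\qquad S'=(\id\otimes F)\,E^{m-1}(F\otimes\id).
$$
In a term of $S$, both tensor factors carry the same sequence
$w_1,\ldots,w_m$ of assignments. In a term of $S'$, one sequence is the
shift of the other. Common terms therefore have $w_1=\cdots=w_m$, and
$\tau(S^*S')=Z$.

By the usual conversion of formulas to branching programs \cite{Val79}, we
can write $S^*S'=L_1\cdots L_k$ in polynomial time. Here $L_1$ is a row,
$L_k$ is a column, and the entries of each matrix $L_j$ are affine with
integer coefficients. Let $A$ have the blocks $L_1,\ldots,L_k$ on its
superdiagonal and zeros elsewhere. Let $d$ be its size, and put $b=A+A^*$.
Then $(b^j)_{1d}=0$ for $j<k$, and $(b^k)_{1d}=S^*S'$.

Let $\beta\ge\max(1,\|b\|)$ be an integer obtained from the triangle
inequality, and put $\lambda=10\beta^{k+1}$. The Neumann series gives
$$
	|\lambda^{k+1}G(\lambda)_{1d}-Z|\le2\beta^{k+1}/\lambda=1/5.
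$$
Apply Proposition~\ref{prop:trace}, with $K$ corresponding to
$s_3\otimes\id$ and $\id\otimes s_3$, to the vectors
$v_\pm=\delta(e_1\pm e_d)$ where $\delta=\lambda^{-k-1}$. The matrix
$G(\lambda)$ is real symmetric, so
$$
	v_+^*G(\lambda)v_+-v_-^*G(\lambda)v_-=4\delta^2G(\lambda)_{1d}.
$$
Hence the two largest eigenvalues, each computed to within $\delta^4$,
give $G(\lambda)_{1d}$ to within $5\delta^2$. This gives the integer $Z$
to within $\frac15+5\delta<\frac12$. All the numbers involved have
polynomially many bits.
\end{proof}

\section{The lower edge}
\label{sec:lower}

Proposition~\ref{prop:trace} recovers a trace only in a limit. To prove
Theorem~\ref{thm:main}, we need a trace to determine exactly where an
operator ceases to be invertible. We pass to the induced subgraph, and
assume that $n=4$ with
$$
	1\sim2\sim3\sim4,\qquad1\not\sim3,\qquad2\not\sim4.
$$
It will not matter whether $1\sim4$.

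\subsection{An exact threshold}

Define the Chebyshev polynomials by $U_0=1$, $U_1(s)=s$ and
$U_{k+1}=sU_k-U_{k-1}$. Then $\|U_k(s_i)\|=k+1$, and the recursion gives
$U_k(s_i)e_w=e_{i^kw}$ whenever $w$ does not begin with $i$. For
$k,m\ge1$, put
\begin{equation}
\label{eq:c}
	c_{km}=s_1\,U_k(s_2)\,U_m(s_3)\,s_4=U_k(s_2)\,s_1s_4\,U_m(s_3).
\end{equation}
The first expression lets us correlate $k$ with $m$. The second lets us
correlate $m$ with the first index of the next factor in a product. This
double reading of a word comes from the work of Aalbersberg and Hoogeboom
on trace languages \cite{AH89}; see also \cite{LS08}.

A \emph{string} is a finite sequence
$\mathbf{w}=(k_1,m_1)\cdots(k_p,m_p)$ of pairs of positive integers. We
write $c_{\mathbf{w}}=c_{k_1m_1}\cdots c_{k_pm_p}$, and denote its degree
by $|\mathbf{w}|=\sum_j(k_j+m_j+2)$.

\begin{lem}
\label{lem:ortho}
The vectors $c_{\mathbf{w}}\Omega$ are orthonormal.
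\end{lem}

\begin{proof}
We show by induction that $c_{\mathbf{w}}\Omega=e_w$, where
$w=\prod_j1\,2^{k_j}3^{m_j}4$. For any $w$ of this form, the four elements
$$
	w,\qquad4w,\qquad3^m4w,\qquad2^k3^m4w
$$
do not begin with $4$, $3$, $2$, $1$, respectively. Indeed, the first
occurrence of that letter, if there is one, is preceded by $2$, $1$, $4$,
$3$, respectively. Thus $c_{km}e_w=e_{12^k3^m4w}$.

Erasing the letters $1,3$ is a homomorphism to the free monoid on $2,4$,
and it recovers $k_1,\ldots,k_p$ from $w$. Erasing $2,4$ similarly
recovers $m_1,\ldots,m_p$. So distinct strings give distinct basis
vectors.
\end{proof}

Call a nonempty string \emph{primitive} if $m_p=1$ and $m_j\ge2$ for
$j<p$. A concatenation of primitive strings determines its factors. The
next lemma is modeled on the theorem of Haagerup and Larsen \cite{HL00}
that the spectral radius of an $R$-diagonal element is its $L^2$-norm.

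\begin{lem}
\label{lem:threshold}
Let $y=\sum_{\mathbf{w}}y_{\mathbf{w}}c_{\mathbf{w}}$ be a sum over
primitive strings, and suppose that
$\sum_{\mathbf{w}}|y_{\mathbf{w}}|\rho^{|\mathbf{w}|}<\infty$ for some
$\rho>1$. Let $r\ge0$. Then $\id-ry^2$ is invertible if $r\|y\|_2^2<1$,
and is not invertible if $r\|y\|_2^2=1$.
\end{lem}

\begin{proof}
The series converges absolutely in norm by Lemma~\ref{lem:haag}. Unique
factorization and Lemma~\ref{lem:ortho} show that the vectors $y^p\Omega$,
$p\ge0$, are orthogonal and have norms $\|y\|_2^p$.

More precisely, let $(y^p)_D$ be the part of the expansion of $y^p$ that
involves strings of degree $D$. For $1\le\sigma\le\rho$, we have
\begin{equation}
\label{eq:degree}
	\sum_D\sigma^{2D}\|(y^p)_D\|_2^2=N(\sigma)^p,\qquad
	N(\sigma)=\sum_{\mathbf{w}}|y_{\mathbf{w}}|^2\sigma^{2|\mathbf{w}|}.
\end{equation}
For $\sigma>1$, Lemma~\ref{lem:haag} now gives
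$$
	\|y^p\|\le N(\sigma)^{p/2}\sum_D(D+1)^8\sigma^{-D}.
$$
Take $p$th roots, and let $p\to\infty$ and then $\sigma\downarrow1$. This
shows that the spectral radius of $y$ is at most $\|y\|_2$, which proves
the first assertion.

If $r\|y\|_2^2=1$, the vectors $(ry^2)^p\Omega$ are orthonormal. The
vector $\xi=\sum_{p<P}(ry^2)^p\Omega$ then has $\|\xi\|^2=P$ and
$\|(\id-ry^2)\xi\|^2=2$. As $P$ is arbitrary, $\id-ry^2$ is not
invertible.
\end{proof}

\subsection{Encoding a computation}

Fix a set $H\subseteq\mathbb{N}=\{1,2,\ldots\}$ that is recursively
enumerable but not recursive. Write $H=\bigcup_TH_T$ for a computable
increasing sequence of sets $H_T\subseteq[T]$. We use Conway's simulation
of counter machines by piecewise affine maps \cite{Con72}.

\begin{lem}
\label{lem:machine}
There exist $q\in\mathbb{N}$, a map $\Phi:\{2,3,\ldots\}\to\mathbb{N}$
that is affine and increasing on each residue class modulo $q$, and sets
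$I,J\subseteq\{2,3,\ldots\}$ that are unions of such classes, with the
following properties.

Call $k_1,\ldots,k_p\ge2$ a \emph{halting orbit} if $k_1\in I$,
$k_{l+1}=\Phi(k_l)$ for $l<p$, and $\Phi(k_p)=1$. The halting orbits are
in computable bijection with the pairs $(j,T)$ such that $j\in H_T$. In
the orbit of $(j,T)$, the maximal blocks of consecutive terms in $J$ have
the lengths $i\in[T]\setminus\{j\}$, each occurring once.
\end{lem}

\begin{proof}
A counter machine has finitely many states and registers. In each state,
it either increments a register, or tests a register and decrements it if
it is nonzero. It then moves to a state that may depend on the test. Such
machines can compute every partial recursive function \cite{Min67}.

We use a machine with states $1,\ldots,Q$, where $1$ is the halting state,
$2$ is the initial state, and $3$ is a special state. In state $3$, it
decrements a designated register and stays in state $3$, until it finds
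that register empty. Loading $i-1$ into this register thus produces
exactly $i$ consecutive steps in state $3$.

The program is as follows. It checks whether the initial registers are
$(j,T,0,\ldots,0)$ with $j\in H_T$, and runs forever if they are not. If
they are, then for each $i\in[T]\setminus\{j\}$ in turn it spends $i$
consecutive steps in state $3$. It does not otherwise enter that state.
Finally, it empties all registers and halts.

Assign a distinct prime $p_\nu$ to each register. Every $k\in\mathbb{N}$
is uniquely of the form $\sigma+Q(N-1)$ with $\sigma\in[Q]$ and
$N\in\mathbb{N}$. Regard $\sigma$ as the state, and the exponent of
$p_\nu$ in $N$ as the content of register $\nu$. Let $\Phi$ perform one
step, which multiplies $N$ by $p_\nu$, by $1/p_\nu$ or by $1$. Put
$\Phi(k)=k$ if $\sigma=1$ and $N>1$.

Then $\Phi$ is affine and increasing on the classes modulo
$q=Q\prod_\nu p_\nu$. Let $I$ and $J$ correspond to $\sigma=2$ and
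$\sigma=3$. If $N$ has a prime factor other than the $p_\nu$, its orbit
never reaches $1$. The remaining orbits are those of the program, and the
assertions follow.
\end{proof}

We now define two sums over primitive strings whose common terms are the
halting orbits. Let $\varepsilon>0$ be a small rational number, and put
\begin{align*}
	g&=\varepsilon\sum_{k\ge2,\ k\notin J}2^{-k}c_{kk},&
	g_J&=\varepsilon\sum_{k\in J}2^{-k}c_{kk},\\
	F&=\varepsilon\sum_{m\ge2}2^{-m}U_m(s_3)U_{\Phi(m)}(s_2),&
	F_I&=\sum_{k\in I}2^{-k}U_k(s_2).
\end{align*}
For $t\in[0,1]$, define
\begin{equation}
\label{eq:ys}
\begin{split}
	P_t&=\id+\sum_{i\ge1}(t-2^{-i})^2g_J^i,\\
	y_t'&=(\id-P_tg)^{-1}P_t\,c_{11},\\
	y''&=F_I\,(\id-s_1s_4F)^{-1}s_1s_4s_3.
\end{split}
\end{equation}
Choose $C\ge1$ with $\Phi(m)\le Cm$, and $\rho>1$ with $\rho^{C+1}<2$.
Consider the series for $g$, $g_J$ and $s_1s_4F$. The sum of the norms of
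their terms is $O(\varepsilon)$. So is the sum of their coefficients, each
weighted by $\rho$ to the degree of its term. We can therefore fix
$\varepsilon$ so that all the geometric series in \eqref{eq:ys} converge
absolutely in both senses, uniformly for $t\in[0,1]$.

Expanding $y_t'$ gives each string
\begin{equation}
\label{eq:diag}
	(k_1,k_1)\cdots(k_p,k_p)(1,1),\qquad p\ge0,\quad k_l\ge2,
\end{equation}
exactly once. Its coefficient is
$\prod_l\varepsilon2^{-k_l}\cdot\prod_i(t-2^{-i})^2$, where $i$ runs over
the lengths of the maximal blocks of consecutive $k_l$ in $J$.

Expanding $y''$, and using the second expression in \eqref{eq:c}, gives
each string
\begin{equation}
\label{eq:link}
	(k,m_1)(\Phi(m_1),m_2)\cdots(\Phi(m_p),1),\qquad
	k\in I,\quad m_l\ge2,
\end{equation}
exactly once, with coefficient $2^{-k}\prod_l\varepsilon2^{-m_l}$. For
$p=0$, the string is $(k,1)$.

All these strings are primitive. Thus $y_t'\pm y''$ satisfies the
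assumptions of Lemma~\ref{lem:threshold}, uniformly in $t$.

\begin{lem}
\label{lem:rational}
The operators $y_t'$ and $y''$ are given by expressions as in
Lemma~\ref{lem:lin}.
\end{lem}

\begin{proof}
The polynomial $U_k(s)$ is the upper left entry of $A(s)^k$, where
$$
	A(s)=\begin{bmatrix}s&-1\\1&0\end{bmatrix}.
$$
For $s\in[-2,2]$, the eigenvalues of $A(s)$ have modulus one. Hence, for
integers $\alpha,\beta,\gamma,\delta\ge0$, the sum
$$
	\sum_{l\ge0}2^{-ql}\,U_{\alpha l+\beta}(s)\,U_{\gamma l+\delta}(s')
$$
is an entry of
$$
	\big(A(s)^\beta\otimes A(s')^\delta\big)
	\big(\id-2^{-q}A(s)^\alpha\otimes A(s')^\gamma\big)^{-1}.
$$
By Cramer's rule, it is a quotient of polynomials with rational
coefficients whose denominator has no zero on $[-2,2]^2$. We may
substitute the commuting variables $s_2,s_3$ for $s,s'$.

Splitting into residue classes now gives the desired expressions for $F$
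and $F_I$. It also gives them for $g$ and $g_J$, by the first expression
in \eqref{eq:c}. Finally,
$$
	P_t=\id+t^2g_J(\id-g_J)^{-1}-2t\,g_J(2-g_J)^{-1}+g_J(4-g_J)^{-1}.
	\qedhere
$$
\end{proof}

The factors $(t-2^{-i})^2$ were introduced so that the parameter $t$ can
select one instance of the halting problem.

\begin{prop}
\label{prop:norm}
Let $t_j=2^{-j}$. Given $j\in\mathbb{N}$, one can compute rational numbers
$B_j^+,B_j^-\ge1$ such that
$$
	\|y_{t_j}'\pm y''\|_2^2=B_j^\pm\pm\Delta_j,
$$
where $\Delta_j>0$ if $j\in H$, and $\Delta_j=0$ if $j\notin H$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:ortho} and the expansions above,
$$
	\|y_t'\|_2^2=\frac{\|P_t\|_2^2}{1-\|P_t\|_2^2\|g\|_2^2},\qquad
	\|y''\|_2^2=\frac{\|F_I\|_2^2}{1-\|F\|_2^2},
$$
and $\|P_t\|_2^2=1+\sum_{i\ge1}(t-2^{-i})^4\|g_J\|_2^{2i}$. The squared
$L^2$-norms of $g,g_J,F,F_I$ are finite sums of rational geometric series.
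Therefore $\|y_t'\|_2^2+\|y''\|_2^2$ is a fixed rational function of $t$
with rational coefficients.

A string has both forms \eqref{eq:diag} and \eqref{eq:link} exactly when
$k_1,\ldots,k_p$ is a halting orbit. By Lemma~\ref{lem:machine},
\begin{equation}
\label{eq:inner}
	2\langle y_t'\Omega,y''\Omega\rangle
	=\sum_{T\ge1}\sum_{l\in H_T}\gamma_{lT}
	\prod_{i\in[T]\setminus\{l\}}(t-2^{-i})^2,
\end{equation}
where the $\gamma_{lT}$ are positive rational numbers computable from
$l,T$.

Set $t=t_j$. The finitely many terms with $T<j$ can be computed, and we
include them in $B_j^\pm$. Let $\Delta_j$ be the sum of the other terms.
A term with $T\ge j$ vanishes if $l\ne j$, and is positive if $l=j$. Such
a positive term exists exactly when $j\in H$.

It remains to check that $B_j^\pm\ge1$. The coefficient of $c_{11}$ is $1$
in $y_t'$ and $0$ in $y''$, so $B_j^-\ge\|y_{t_j}'-y''\|_2^2\ge1$. Since
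the terms of \eqref{eq:inner} are nonnegative, $B_j^+\ge B_j^-$.
\end{proof}

\subsection{Proofs of the undecidability theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:rational} and~\ref{lem:lin}, there is a family $x(t,r)$
of the required form that is invertible exactly when
$\id-r(y_t'-y'')^2$ is. Given $j$, compute $r_j=1/B_j^-\in(0,1]$.
Proposition~\ref{prop:norm} shows that $r_j\|y_{t_j}'-y''\|_2^2$ is less
than one if $j\in H$, and equals one otherwise. By
Lemma~\ref{lem:threshold},
$$
	\smin(x(t_j,r_j))>0\qquad\text{if and only if}\qquad j\in H.
$$
As $H$ is not recursive, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
This time let $y_t=y_t'+y''$, let $x(t,r)$ be the linearization of
$\id-ry_t^2$, and put $r_j=1/B_j^+$. Let $s_5$ be the fifth variable. For
a rational $c>0$ to be chosen, consider the polynomial
$$
	f_j=x_jx_j^*-c\,s_5^{40},\qquad
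	x_j=x\big(t_j,\,r_j(1-s_5^2/4)\big).
$$
Since $s_5$ lies in a separate tensor factor, $f_j\ge0$ if and only if
\begin{equation}
\label{eq:fiber}
	\smin(x(t_j,\theta r_j))^2\ge4^{20}c\,(1-\theta)^{20}
	\qquad\text{for all }\theta\in[0,1].
\end{equation}
If $j\in H$, then $\theta r_j\|y_{t_j}\|_2^2=1$ for some $\theta<1$. By
Lemma~\ref{lem:threshold}, \eqref{eq:fiber} fails for every $c>0$.

Now let $j\notin H$, so that $y=r_j^{1/2}y_{t_j}$ has $\|y\|_2=1$. The
numbers $|y_{\mathbf{w}}|^2$ form a probability distribution on strings.
Under this distribution, the degree has an exponential moment that is
bounded uniformly in $j$. By \eqref{eq:degree}, $\|(y^p)_D\|_2^2$ is the
probability that a sum $\Sigma_p$ of $p$ independent such degrees equals
$D$. Lemma~\ref{lem:haag} and the Cauchy--Schwarz and Minkowski
inequalities give
$$
	\|y^p\|\le\sum_D(D+1)^8\|(y^p)_D\|_2
	\le2\,\mathbf{E}\big[(\Sigma_p+1)^{18}\big]^{1/2}
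	\le C_1(p+1)^9.
$$
Summing the Neumann series yields
$\|(\id-\theta y^2)^{-1}\|\le C_2(1-\theta)^{-10}$ for $\theta<1$. The
constants do not depend on $j$. By Lemma~\ref{lem:lin}, one fixed rational
$c>0$ therefore satisfies \eqref{eq:fiber} for all $j\notin H$. For this
$c$, we have $f_j\ge0$ if and only if $j\notin H$.
\end{proof}

\section{The group ring}
\label{sec:group}

Linearization introduces matrix coefficients, which Theorem~\ref{thm:group}
does not allow. We will record the matrix indices in additional free
generators. Mismatched indices then fail to cancel, and they cut words
into uniquely determined pieces, as the primitive strings did above.

We use the rapid decay property of a product of two finitely generated
free groups \cite{Haa79,Jol90}: an element $f$ supported in the ball of
radius $D$ satisfies $\|f\|\le C(1+D)^C\|f\|_2$, where $\|f\|_2$ is the
$\ell^2$-norm of its coefficients. Consequently, the spectral radius of a
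finitely supported element $T$ is
\begin{equation}
\label{eq:rd}
	\lim_{m\to\infty}\|T^m\|_2^{1/m}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
An instance of Post's correspondence problem consists of nonempty words
$u_1,\ldots,u_k,v_1,\ldots,v_k$ over a finite alphabet. A solution is a
nonempty sequence of indices with
$u_{i_1}\cdots u_{i_m}=v_{i_1}\cdots v_{i_m}$. The existence of a solution
is undecidable \cite{Pos46}.

Let $\mathbf{F}$ be the free group on this alphabet together with new
letters $\iota_1,\ldots,\iota_k$, $\omega_0,\ldots,\omega_4$ and
$g_1,\ldots,g_4$. For $g\in\mathbf{F}$, write $\bar g=(g,g)$. Put
$\varepsilon=1/(10k)$, and let $r_1,\ldots,r_4$ be rational numbers to be
chosen. In $\mathbb{Q}[\mathbf{F}\times\mathbf{F}]$, define
$$
	X=\varepsilon\sum_{i=1}^k(\iota_i,u_i),\quad
	Y=\varepsilon\sum_{i=1}^k(\iota_i,v_i),\quad
	Z=\varepsilon\bar\omega_0,\quad
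	R=\sum_{l=1}^4r_l\bar\omega_l,
$$
and
$$
	A=\begin{bmatrix}0&X&Y&R\\0&X&0&Z\\0&0&Y&-Z\\0&0&0&0\end{bmatrix},
	\qquad
	T=\sum_{p,q=1}^4\bar g_p^{-1}A_{pq}\,\bar g_q.
$$

Collecting the adjacent factors $\bar g_q\bar g_q^{-1}$ that cancel, we
find
$$
	T^m=\sum\
	\bar g_{p_1}^{-1}(A^{m_1})_{p_1q_1}\bar g_{q_1}\cdots
	\bar g_{p_l}^{-1}(A^{m_l})_{p_lq_l}\bar g_{q_l}.
$$
The sum is over $l\ge1$, positive integers with $m_1+\cdots+m_l=m$, and
indices with $q_j\ne p_{j+1}$. Each element in the support of
$(A^{m_j})_{pq}$ is a pair of nonempty positive words that contain no
letter $g_i$, and the first of these words has length $m_j$. No further
cancellation can occur. A group element in the expansion thus determines
$l$, all $m_j,p_j,q_j$, and all the intermediate pairs of words.

Let $D$ be the $4\times4$ matrix with zeros on the diagonal and ones
elsewhere, and let $\mathbf{e}$ be the vector of ones. We have shown that
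for $\zeta>0$
\begin{equation}
\label{eq:gf}
	\sum_{m\ge1}\zeta^m\|T^m\|_2^2
	=\sum_{l\ge0}\mathbf{e}^*(N(\zeta)D)^lN(\zeta)\mathbf{e},
\end{equation}
where $N(\zeta)_{pq}=\sum_{m\ge1}\zeta^m\|(A^m)_{pq}\|_2^2$.

We next compute $N$. We have
$\|X^m\|_2^2=\|Y^m\|_2^2=(k\varepsilon^2)^m$, and the inner product of
$X^m$ and $Y^m$ is $\varepsilon^{2m}$ times the number of solutions of
length $m$. Moreover, $(A^{m+1})_{14}=(X^m-Y^m)Z$ for $m\ge1$. Hence
$N(\zeta)$ is finite and continuous for $\zeta<100$, and
$$
	N(1)=N_\nu:=
	\begin{bmatrix}
	0&\kappa&\kappa&\nu\\
	0&\kappa&0&\kappa'\\
	0&0&\kappa&\kappa'\\
	0&0&0&0
	\end{bmatrix},\qquad
	\nu=\sum_{l=1}^4r_l^2+2\varepsilon^2(\kappa-\eta).
$$
Here $\kappa=k\varepsilon^2/(1-k\varepsilon^2)\le1/99$ and
$\kappa'=\varepsilon^2(1+\kappa)$. The number $\eta\in[0,\kappa]$ is the
sum of $\varepsilon^{2m}$ over all solutions, $m$ being the length of the
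solution.

Regard $\nu\ge0$ for the moment as a free parameter. The last row of
$N_\nu D$ vanishes, and its upper left $3\times3$ block has positive
entries. By the Perron--Frobenius theorem, its spectral radius is
continuous and strictly increasing in $\nu$. It tends to infinity with
$\nu$, and it is less than one for $\nu\le1/10$, as one sees from the row
sums. So it equals one at a unique point $\nu_*>1/10$.

The function $\det(\id-N_\nu D)$ is affine in $\nu$, has rational
coefficients, and is nonzero at $\nu=0$. Its root $\nu_*$ is therefore a
rational number that we can compute. By Lagrange's four squares theorem,
we can find rational $r_1,\ldots,r_4$ with
$$
	\sum_{l=1}^4r_l^2=\nu_*-2\varepsilon^2\kappa>0.
$$
With this choice, $\nu=\nu_*-2\varepsilon^2\eta$.

For $0<\zeta<100$, the series \eqref{eq:gf} converges exactly when
$N(\zeta)D$ has spectral radius less than one. This spectral radius is
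continuous and strictly increasing in $\zeta$. Thus the radius of
convergence of \eqref{eq:gf} exceeds one if $\eta>0$, and equals one if
$\eta=0$. By \eqref{eq:rd}, the spectral radius of $T$ is less than one if
the instance has a solution, and equals one otherwise.

The spectrum of $T$ is invariant under rotations. To see this, take the
character of $\mathbf{F}\times\mathbf{F}$ that sends each $(\iota_i,1)$
and $(\omega_l,1)$ to $e^{\mathrm{i}\theta}$, and all other generators to
$1$. Multiplication by this character is a unitary operator that
conjugates $T$ to $e^{\mathrm{i}\theta}T$. Consequently, $\id-T$ is
invertible if and only if the instance has a solution.

Now clear denominators in $\id-T$, and embed $\mathbf{F}$ in $F_2$. The
regular representation of a group restricts to a multiple of the regular
representation of any subgroup. We thus obtain an element
$y\in\mathbb{Z}[F_2\times F_2]$ that is invertible if and only if the
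instance has a solution. This proves the first assertion.

For the second, let $c$ be the square of the sum of the absolute values of
the coefficients of $y$, and put $a=c-yy^*$. Then $a\ge0$ and
$\|a\|=c-\smin(y)^2$. Since the canonical trace is faithful, $\|a\|<c$ if
and only if $y$ is invertible.
\end{proof}

\end{document}
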